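\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\begin{document}
\title{Series-Parallel Approximation of the Meta-rotation Poset: Counting Stable Matchings and Poset Ideals within a Factor $2^{O(\mathrm{width})}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Series-Parallel Approximation of the Meta-rotation Poset}
\institute{}
\maketitle

\begin{abstract}
In the Student--Project Allocation problem with lecturer preferences over Students (\textsc{spa-s}), where all preferences are strict, the stable matchings correspond to the closed subsets (ideals) of the meta-rotation poset. This correspondence does not make them easy to count. Exact counting is \#P-complete, and no fully polynomial approximation scheme is known.

We prove that every finite poset of width $w$ can be extended, in deterministic polynomial time, to a \emph{series-parallel} poset that keeps at least a $2^{-10w}$ fraction of its closed subsets. The same holds for weighted counts. The loss is independent of the number of elements, and a loss exponential in $w$ is unavoidable for such extensions. This gives a deterministic polynomial-time approximation of the number $N$ of closed subsets of any poset within a factor $2^{10w}$, and of $\log N$ within a constant factor. In a \textsc{spa-s} instance with $n_2$ projects and any number of students, we obtain an exactly countable sublattice containing at least a $32^{-n_2}$ fraction of the stable matchings. We also identify an unknown stable matching, in deterministic polynomial time, with at most $\log_2 N+12w$ yes/no questions.
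\end{abstract}

\section{Introduction}
A two-sided market with preferences can have many stable outcomes. This is already so in the Stable Marriage problem (\textsc{sm}) and the Hospital--Residents problem (\textsc{hr}) of Gale and Shapley~\cite{GS62}, whose stable matchings are described by rotation posets~\cite{GI89,IL86}. Both are special cases of the Student--Project Allocation problem with lecturer preferences over Students (\textsc{spa-s})~\cite{AIM07}. Here students rank projects, lecturers rank students, and both projects and lecturers have capacities. Ayegba and Olaosebikan recently obtained the corresponding description for this model.

\begin{theorem}[\cite{AO25}]\label{thm:AO}
The stable matchings of a \textsc{spa-s} instance $I$ are in bijection with the closed subsets of its meta-rotation poset $\Pi(I)$.
\end{theorem}

They name the counting of stable matchings as an application. However, every poset arises from some \textsc{sm} instance, and exact counting is \#P-complete~\cite{IL86}. Approximate counting is equivalent to \#BIS, the problem of approximately counting independent sets in bipartite graphs~\cite{CGM12,DGGJ04}, whose complexity is open. Liu and Yin~\cite{LY26} recently gave a randomised approximation scheme for \#BIS that takes time $\exp(\widetilde O(n^{1/3}))$ on $n$-vertex graphs. Cheng and Rosenbaum~\cite{CR20} count stable matchings exactly when the rotation digraph has small pathwidth.

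We ask how well the number $N$ of closed subsets can be estimated in polynomial time, for every poset. The natural scale is the \emph{width} $w$. In \textsc{spa-s} this is the largest number of meta-rotations exposed in one stable matching, and it is at most half the number of projects. A poset with $n$ elements satisfies $2^w\le N\le(1+n/w)^w$, which leaves a large gap. The best polynomial-time guarantee in terms of $w$ that we know of comes from the random weighting method of Barvinok and Samorodnitsky~\cite{BS07}. It applies to any family of $w$-sets over which linear functions can be optimised, and it gives a randomised estimate within a factor $(2+(\log N)/w)^{O(w)}$. This factor grows with the size of the instance, up to $(\log n)^{\Theta(w)}$. By contrast, deterministic approximations within a factor simply exponential in the dimension are known for permanents~\cite{LSW00}, linear extensions~\cite{KK95} and matroid bases~\cite{AOV18}. To our knowledge, none was known for the closed subsets of a poset of width $w$.

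A related question comes from the procedure in~\cite{AO25} that reaches a given target stable matching by eliminating meta-rotations one at a time. Suppose instead that the target is unknown, and that we may ask whether a meta-rotation belongs to its closed subset. Linial and Saks~\cite{LS85a,LS85b} proved that $O(\log N)$ questions suffice. Their choice of question depends on counts of closed subsets; see also~\cite{DMRT93}.

\medskip
\textbf{Our Contributions.}
We show that, up to a factor $2^{O(w)}$ in the number of closed subsets, every poset is series-parallel. More precisely, we add precedence relations to a poset of width $w$, in deterministic polynomial time, so that it becomes series-parallel and at least $2^{-10w}N$ closed subsets survive (Theorem~\ref{thm:main}). The degree of the polynomial does not depend on $w$, and the elements may carry positive rational weights. The surviving subsets can be counted exactly. We therefore approximate $N$ within a factor $2^{10w}$, and $\log N$ within a factor $11$. The same construction finds an unknown closed subset with $\log_2N+12w$ questions, so the leading term equals the information-theoretic bound. Theorem~\ref{thm:spa} states these results for \textsc{spa-s}, and hence for \textsc{sm} and \textsc{hr}.

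The loss in the extension and the additive term in the search are optimal up to the constants $10$ and $12$. A polynomial-time estimate within $2^{w^{1-\varepsilon}}$, by any method, would give a fully polynomial randomised approximation scheme for \#BIS (Proposition~\ref{prop:limits}).

Several ingredients have known origins. The random process in Lemma~\ref{lem:lower} refines the single-threshold rounding of Teo and Sethuraman~\cite{TS98}. Lemma~\ref{lem:tree} uses the tour-doubling argument familiar from greedy Steiner trees~\cite{IW91}, and Lemma~\ref{lem:check} is a selection of Vitali type. Lemma~\ref{lem:gradient} is Zinkevich's online gradient method~\cite{Z03}. For linear extensions, entropy is used to estimate a count in~\cite{KK95}, and to pass to a simpler extension of a poset in~\cite{CFJJM10}. Weighted binary search along chains is used for sorting posets in~\cite{DKMRV11}.

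\section{Preliminaries}
An instance $I$ of \textsc{spa-s} has $n_1$ students, $n_2$ projects and a set of lecturers. Every project belongs to one lecturer. A student strictly ranks the projects she finds acceptable, and a lecturer strictly ranks the students who find one of her projects acceptable. A \emph{matching} $M$ gives each student $s$ at most one acceptable project $M(s)$, and respects the capacities of all projects and lecturers. We write $M(p)$ and $M(l)$ for the students assigned to project $p$ and to lecturer $l$. A project or lecturer is \emph{full} if its capacity is reached, and \emph{undersubscribed} otherwise.

\begin{definition}[Stability]
Let $(s,p)\notin M$ be acceptable, and let $l$ offer $p$. The pair \emph{blocks} $M$ if $s$ is unassigned or prefers $p$ to $M(s)$, and in addition
\begin{enumerate}[label=(\alph*)]
\item $p$ and $l$ are undersubscribed; or
\item $p$ is undersubscribed, $l$ is full, and $s$ is in $M(l)$ or is ranked by $l$ above some member of $M(l)$; or
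\item $p$ is full and $l$ ranks $s$ above some member of $M(p)$.
\end{enumerate}
A matching that no pair blocks is \emph{stable}.
\end{definition}

The student-optimal and lecturer-optimal stable matchings, $M_S$ and $M_L$, can be found in polynomial time~\cite{AIM07}.

\begin{definition}[Closed subsets and their weights]
A subset $A$ of a finite poset $P$ is \emph{closed} if $u<v$ and $v\in A$ imply $u\in A$. We write $N(P)$ for the number of closed subsets. Given positive weights $\lambda(x)$ for $x\in P$, let
\[
\lambda(A)=\prod_{x\in A}\lambda(x),\qquad Z(P)=\sum_{A\text{ closed}}\lambda(A).
\]
\end{definition}

The \emph{width} of $P$ is the largest size of an antichain. A poset of width $w$ can be partitioned into $w$ chains in polynomial time~\cite{F56}. The subsets of an antichain generate distinct closed subsets, so $N(P)\ge2^w$.

\begin{definition}[Series-parallel extension]
For disjoint posets $P_1$ and $P_2$, the \emph{parallel composition} $P_1\parallel P_2$ is their union with no further relations. The \emph{series composition} $P_1\oplus P_2$ also places all of $P_1$ below all of $P_2$. A poset is \emph{series-parallel} if it is empty or is built from single elements by these two operations. An \emph{extension} of $P$ is a partial order on the same elements that contains every relation of $P$.
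\end{definition}

A subset that is closed in an extension of $P$ is closed in $P$. For a series-parallel poset, $Z$ is computed exactly in polynomial time from
\begin{equation}\label{eq:sp}
\begin{aligned}
Z(P_1\parallel P_2)&=Z(P_1)Z(P_2),\\
Z(P_1\oplus P_2)&=Z(P_1)+\lambda(P_1)\bigl(Z(P_2)-1\bigr).
\end{aligned}
\end{equation}
Throughout, $\log$ has base $2$, $H$ is Shannon entropy in bits, and $\mathbf 1_A$ is the incidence vector of $A$.

\medskip\noindent\textbf{Example:}
Let $P_0$ have elements $a,b,c,d$ and relations $a<c$, $b<c$ and $b<d$. It has width $2$ and eight closed subsets, and it is not series-parallel. Adding $a<d$ gives $(a\parallel b)\oplus(c\parallel d)$, which keeps seven of them.

\section{Structural results involving meta-rotations}
In this section we reduce our questions about \textsc{spa-s} to questions about posets. We use the following facts from~\cite{AO25}.
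\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item A meta-rotation exposed in a stable matching $M$ is a cyclic list of at least two pairs $(s,p)\in M$, in each of which $s$ is the worst student in $M(p)$. The meta-rotations exposed in $M$ are the cycles of a digraph of out-degree one on students, which is read off from $M$, $M_L$ and the preference lists.
\item Eliminating an exposed meta-rotation $\rho$ gives a stable matching. For each $(s,p)\in\rho$, student $s$ moves to the first project after $p$ on her list that she receives in some stable matching. Nobody else moves.
\item The bijection of Theorem~\ref{thm:AO} sends a closed subset $A$ to the matching $M_A$ obtained from $M_S$ by eliminating the members of $A$ in any order consistent with $\Pi(I)$. The meta-rotations exposed in $M_A$ are the minimal elements of $\Pi(I)\setminus A$.
\end{enumerate}

\begin{lemma}\label{lem:spa}
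Let $I$ be an instance of \textsc{spa-s}.
\begin{enumerate}[label=(\roman*)]
\item The poset $\Pi(I)$ can be constructed in polynomial time.
\item Its width is at most $\min\{n_1,n_2\}/2$.
\item If $(s,p)\in\rho$ and $A$ is closed, then $\rho\in A$ if and only if $s$ prefers $p$ to $M_A(s)$.
\item Given positive rational weights $\omega(s,p)$, put $\omega(M)=\prod_{(s,p)\in M}\omega(s,p)$. In polynomial time we can compute weights $\lambda$ on $\Pi(I)$ such that $\omega(M_A)=\omega(M_S)\lambda(A)$ for all closed $A$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Students only move down their lists, so every sequence of eliminations has polynomial length. By (F3), a maximal sequence from $M_S$ lists all meta-rotations. Now fix $\rho$, start again from $M_S$, and eliminate exposed meta-rotations other than $\rho$ for as long as possible. We reach a closed subset whose complement has $\rho$ as its only minimal element. This complement is $\{\sigma:\sigma\ge\rho\}$.

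(ii) Let $X$ be an antichain, and let $A$ consist of the elements strictly below some member of $X$. All members of $X$ are exposed in $M_A$. By (F1) they involve at least $2|X|$ different students, each of whom is the worst student of her project. These projects are therefore different too.

(iii) If $\rho\in A$, then $s$ has moved below $p$. If $\rho\notin A$, further eliminations from $M_A$ expose $\rho$, and at that point $s$ is assigned to $p$. Hence $M_A(s)$ is $p$ or better.

(iv) By (F2), eliminating $\rho$ multiplies $\omega(M)$ by a factor that does not depend on $M$. Take this factor as $\lambda(\rho)$.\qed
\end{proof}

\section{Labellings and series-parallel extensions}
In this section $P$ is any poset with $n\ge1$ elements and width $w$, with a fixed partition into chains $C_1,\dots,C_w$. The elements of $C_j$ are $x_{j,1}<x_{j,2}<\cdots$. We first define labellings (Definition~\ref{def:label}), and then attach to each labelling a series-parallel extension and a score (Definition~\ref{def:ext}).

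A \emph{profile} is an integer vector $(a_1,\dots,a_w)$ with $0\le a_j\le|C_j|$. We identify it with the set formed by the first $a_j$ elements of each $C_j$. Every closed subset is a profile, but a profile need not be closed.

\begin{definition}[Labelling]\label{def:label}
Let $R=2^D$ for a positive integer $D$. A \emph{labelling} of resolution $R$ is a map $t:P\to\{1/R,\dots,(R-1)/R\}$ with $t(u)<t(v)$ whenever $u<v$. The labels of $C_j$ cut $[0,1)$ into intervals, closed on the left and open on the right. We call them the \emph{cells} of $C_j$ and number them $0,\dots,|C_j|$ from the left. The length of cell $a$ is $\pi_j(a)$.
\end{definition}

Thus $\pi_j$ is a probability distribution with all entries at least $1/R$. For $\theta\in[0,1)$, the set $A_\theta=\{x:t(x)\le\theta\}$ is closed, and its $j$th coordinate is the number of the cell of $C_j$ that contains $\theta$. If $\theta$ is uniform, this coordinate has distribution $\pi_j$, and the mean of $\mathbf 1_{A_\theta}$ is the vector $1-t$.

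A \emph{dyadic interval} of level $\ell\in\{0,\dots,D\}$ is an interval $J=[i2^{-\ell},(i+1)2^{-\ell})$ with $i\in\{0,\dots,2^\ell-1\}$. Its length is $|J|$, and its left and right halves are $J^-$ and $J^+$. Let $P_J$ be the set of elements whose labels lie in the interior of $J$. Let $G_J$ be the graph on $\{1,\dots,w\}$ in which distinct $i$ and $j$ are adjacent if some element of $C_i\cap P_J$ is comparable with some element of $C_j\cap P_J$. We write $r(J)$ for $w$ minus the number of components of $G_J$. Note that $G_{J^-}$ and $G_{J^+}$ are subgraphs of $G_J$, and that $P_J$ is empty at level $D$.

\begin{definition}[Extension and score of a labelling]\label{def:ext}
For a dyadic interval $J$ and a union $S$ of components of $G_J$, we define a poset $P(J,S)$ on $P_J\cap\bigcup_{j\in S}C_j$. At level $D$ it is empty. Otherwise it is the parallel composition, over the components $S'\subseteq S$ of $G_J$, of the posets
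\[
P(J^-,S')\ \oplus\ X(J,S')\ \oplus\ P(J^+,S'),
\]
where $X(J,S')$ is the antichain of elements of $\bigcup_{j\in S'}C_j$ labelled by the midpoint of $J$. We put $P_t=P([0,1),\{1,\dots,w\})$. The \emph{score} of $t$ is
\[
\Phi(t)=\sum_{j=1}^wH(\pi_j)-\sum_{J\text{ dyadic}}|J|\,r(J).
\]
\end{definition}

The poset $P_t$ is series-parallel and can be built in time polynomial in $n$ and $R$. It is an extension of $P$. Indeed, if $u<v$ in $P$ and both belong to $P(J,S)$, then their chains lie in one component of $G_J$. Since $t(u)<t(v)$, either the series composition puts $u$ below $v$, or both pass to the same half, where the argument repeats.

\medskip\noindent\textbf{Example:}
In $P_0$, take $C_1=\{a,c\}$ and $C_2=\{b,d\}$, with $t(a)=t(b)=1/4$ and $t(c)=t(d)=3/4$. Only $G_{[0,1)}$ has an edge. Hence $P_t=(a\parallel b)\oplus(c\parallel d)$ and $\Phi(t)=\frac32+\frac32-1=2$.

\subsection{Justification for the score}
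Consider a random closed subset whose incidence vector has mean $1-t$. Its $j$th coordinate has distribution $\pi_j$, so its entropy would be $\sum_jH(\pi_j)$ if the coordinates were independent. However, if $u<v$, the subset contains exactly one of $u$ and $v$ with probability only $t(v)-t(u)$. Comparable elements with close labels therefore tie their chains together. The second term of $\Phi$ removes one bit for each independent tie at each scale.

We show that this accounting is correct up to $O(w)$ bits in total, however many scales there are. Lemma~\ref{lem:lower} attains entropy $\Phi(t)$ using only closed subsets of $P_t$. Lemma~\ref{lem:upper} gives a code for all closed subsets of $P$ whose expected length, under any distribution with mean $1-t$, is less than $\Phi(t)+10w$.

\subsection{Closed subsets of the extension}

\begin{lemma}\label{lem:lower}
For every labelling $t$ and all positive weights $\lambda$,
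\[
\log Z(P_t)\ \ge\ \Phi(t)+\sum_{x\in P}(1-t(x))\log\lambda(x).
\]
\end{lemma}

\begin{proof}
We move the indices $1,\dots,w$ down the dyadic intervals at random. They all start at $[0,1)$. We maintain the property that the indices at an interval $J$ form a union of components of $G_J$. If $J$ has level less than $D$, each of these components tosses its own fair coin and moves as a whole to $J^-$ or to $J^+$. The property is preserved because $G_{J^-}$ and $G_{J^+}$ are subgraphs of $G_J$. Let $\theta_j$ be the left end of the level-$D$ interval reached by $j$, and put
\[
A=\bigcup_{j}\{x\in C_j:t(x)\le\theta_j\}.
\]

We claim that $A$ is closed in $P_t$. Suppose that a component $S'$ is at $J$. If it moves left, then $A$ avoids $X(J,S')$ and $P(J^+,S')$. If it moves right, then $A$ contains $P(J^-,S')$ and $X(J,S')$. By induction from level $D$, the intersection of $A$ with the remaining part is closed in that part. So $A$ meets the series composition in a closed subset, and the claim follows.

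Each index sees $D$ independent fair coins, so $\theta_j$ is uniform on the $R$ points $0,1/R,\dots,(R-1)/R$. Consequently $\Pr[x\in A]=1-t(x)$, and the coordinate $a_j$ of $A$ has distribution $\pi_j$. Also, a given component of $G_J$ arrives at $J$ with probability $|J|$. Different runs of the process give different vectors $\Theta=(\theta_1,\dots,\theta_w)$, and a run with $k$ tosses has probability $2^{-k}$. Hence $H(\Theta)$ is the expected number of tosses:
\[
H(\Theta)=\sum_{J\text{ of level}<D}|J|\,(w-r(J))=wD-\sum_J|J|\,r(J).
\]
Given $A$, there are at most $R\pi_j(a_j)$ possible values of $\theta_j$. It follows that $H(\Theta\mid A)\le wD-\sum_jH(\pi_j)$. Since $A$ is a function of $\Theta$,
\[
H(A)=H(\Theta)-H(\Theta\mid A)\ge\Phi(t).
\]
Finally, Jensen's inequality gives $H(A)+\mathbb E\log\lambda(A)\le\log Z(P_t)$.\qed
\end{proof}

\subsection{Encoding all closed subsets}
We now describe a closed subset one chain at a time, using the earlier chains to predict the next. Lemmas~\ref{lem:tree} and~\ref{lem:delta} show that these predictions can save almost all the bits subtracted in $\Phi(t)$. Lemma~\ref{lem:check} selects the elements to be predicted, and Lemma~\ref{lem:upper} assembles the code.

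Fix a labelling $t$. Join every two comparable elements $u,v$ of $P$ by an edge of length $|t(u)-t(v)|$. For $x\in C_j$, let $\eta(x)$ be the length of a shortest path in this undirected graph from $x$ to $C_1\cup\dots\cup C_{j-1}$, or $\infty$ if there is none. For $\theta\in[0,1)$ put
\[
\delta_j(\theta)=\min\Bigl\{1,\ \min_{x\in C_j}\bigl(|\theta-t(x)|+\eta(x)\bigr)\Bigr\}.
\]
Then $1/R\le\delta_j(\theta)\le1$, and $\delta_1$ is identically $1$.

\begin{lemma}\label{lem:tree}
Let $F$ be a tree on $\{1,\dots,w\}$ in which each edge $f$ has a length $L_f>0$. For $j\ge2$, let $\Delta_j$ be the distance in $F$ from $j$ to $\{1,\dots,j-1\}$. Then
\[
\prod_{j=2}^w\Delta_j\le e^{2(w-1)}\prod_{f\in F}L_f .
\]
\end{lemma}

\begin{proof}
Assume that $w\ge2$, and let $\xi>0$. Any two vertices of $V=\{1\}\cup\{j\ge2:\Delta_j>\xi\}$ are more than $\xi$ apart. Delete the edges longer than $\xi$. Consider a remaining subtree, of total length $L$, that contains $k$ vertices of $V$. If $k\ge2$, a closed walk using each of its edges twice shows that $k\xi\le2L$. So $k\le1+2L/\xi$ in all cases. Summing over the subtrees gives
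\[
|\{j\ge2:\Delta_j>\xi\}|\ \le\ |\{f:L_f>\xi\}|+\frac2\xi\sum_{f:L_f\le\xi}L_f .
\]
Divide by $\xi$ and integrate from $\xi_0=\min_fL_f$ to $\infty$. Every $\Delta_j$ is at least $\xi_0$, so
\[
\sum_{j\ge2}\ln(\Delta_j/\xi_0)\le\sum_f\ln(L_f/\xi_0)+2(w-1).
\]
Both sums have $w-1$ terms, and $\xi_0$ cancels.\qed
\end{proof}

\begin{lemma}\label{lem:delta}
For every labelling $t$,
\[
\sum_{j=1}^w\int_0^1\log\frac1{\delta_j(\theta)}\,d\theta\ \ge\ \sum_J|J|\,r(J)-(w-1)\log(4e^2).
\]
\end{lemma}

\begin{proof}
Fix $\theta$, and let $J_0\supset\dots\supset J_D$ be the dyadic intervals containing it. The graphs $G_{J_\ell}$ are nested. We can therefore choose forests $F_D\subseteq\dots\subseteq F_0$ such that $F_\ell$ is a maximal forest of $G_{J_\ell}$, and so has $r(J_\ell)$ edges. Add arbitrary edges to $F_0$ to obtain a tree $F$ on $\{1,\dots,w\}$. For an edge $f$ of $F$, let $m_f$ be the number of levels $\ell$ with $f\in F_\ell$, and give $f$ the length $L_f=2^{-m_f}$. Then
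\[
\sum_f\log(1/L_f)=\sum_\ell r(J_\ell).
\]

We claim that $\delta_j(\theta)\le4\Delta_j$ for $j\ge2$, with $\Delta_j$ as in Lemma~\ref{lem:tree}. Let $f_1,\dots,f_k$ be the edges of a shortest path in $F$ from $j$ to a smaller index. If some $m_{f_i}$ is $0$, then $\Delta_j\ge1$ and the claim holds.

Otherwise each $f_i$ is an edge of $G_J$ for the interval $J\ni\theta$ of level $m_{f_i}-1$, which has length $2L_{f_i}$. So there are comparable elements $u_i,v_i$ with labels in this interval, where $u_i$ is in the chain at which the path enters $f_i$ and $v_i$ is in the chain at which it leaves. The pairwise distances of three points in an interval sum to at most twice its length. Hence
\[
|\theta-t(u_i)|+|t(u_i)-t(v_i)|+|t(v_i)-\theta|\le4L_{f_i}.
\]
The elements $v_i$ and $u_{i+1}$ lie in one chain, so they are equal or comparable. Thus $u_1,v_1,\dots,u_k,v_k$ is a walk from $C_j$ to an earlier chain. Using $|t(v_i)-t(u_{i+1})|\le|t(v_i)-\theta|+|\theta-t(u_{i+1})|$, we obtain
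\[
|\theta-t(u_1)|+\eta(u_1)\le4\sum_iL_{f_i}=4\Delta_j .
\]
This proves the claim.

Lemma~\ref{lem:tree} now gives $\sum_j\log(1/\delta_j(\theta))\ge\sum_\ell r(J_\ell)-(w-1)\log(4e^2)$. Integrating over $\theta$ completes the proof.\qed
\end{proof}

We choose \emph{checkpoints} in $C_j$ as follows. Start with $E_j=\{0,1\}$, and examine the elements $x\in C_j$ in non-decreasing order of $\eta(x)$. If $t(x)$ is at distance more than $\eta(x)$ from every point now in $E_j$, make $x$ a checkpoint and add $t(x)$ to $E_j$. The final set $E_j$ cuts $[0,1)$ into \emph{blocks} $B_{j,0},B_{j,1},\dots$, numbered from the left. Each block is a union of cells of $C_j$. Let $\beta_j$ be the distribution given by the lengths of the blocks.

\begin{lemma}\label{lem:check}
For each $j$:
\begin{enumerate}[label=(\roman*)]
\item the sum of $\eta(x)$ over the checkpoints $x\in C_j$ is at most $1$;
\item $H(\beta_j)\ge\int_0^1\log(1/\delta_j(\theta))\,d\theta-\log(2e)$.
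\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $x$ be a checkpoint. Every point placed in $E_j$ before $t(x)$ is more than $\eta(x)$ away from it. Every later point $t(x')$ is more than $\eta(x')\ge\eta(x)$ away. So the block that starts at $t(x)$ is longer than $\eta(x)$, and these blocks are disjoint.

(ii) Every $x\in C_j$, whether chosen or not, has a point of $E_j$ within distance $\eta(x)$ of its label. Therefore $\operatorname{dist}(\theta,E_j)\le\delta_j(\theta)$ for all $\theta$. For a block $B$ this gives
\[
\int_B\log\frac1{\delta_j(\theta)}\,d\theta\le2\int_0^{|B|/2}\log\frac1\xi\,d\xi=|B|\log\frac{2e}{|B|}.
\]
Summing over the blocks proves (ii).\qed
\end{proof}

We call a distribution $Q$ on profiles \emph{explicit} if the probability of every initial segment $(a_1,\dots,a_j)$ is a positive rational number that can be computed in polynomial time.

\begin{lemma}\label{lem:upper}
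Given a labelling $t$ of resolution $R=2^D$, we can construct, in time polynomial in $n$ and $R$, an explicit distribution $Q_t$ and an affine function $\varphi_t$ on $\mathbb R^P$ such that:
\begin{enumerate}[label=(\roman*)]
\item $\log(1/Q_t(A))\le\varphi_t(\mathbf 1_A)$ for every closed subset $A$ of $P$;
\item $\varphi_t(1-t)\le\Phi(t)+10w-4$;
\item the coefficients of $\varphi_t$ are logarithms of rational numbers, and the linear ones have absolute value at most $D+2n$.
\end{enumerate}
\end{lemma}

\begin{proof}
For each checkpoint $x$, fix a path $W_x$ of length $\eta(x)$ from $x$ to an element $z(x)$ of an earlier chain. Given a profile, let $b_j$ be the number of checkpoints of $C_j$ that it contains. This depends only on $a_j$, and cell $a_j$ of $C_j$ lies in the block $B_{j,b_j}$. Let $\hat b_j$ be the number of checkpoints $x\in C_j$ for which the profile contains $z(x)$. This depends only on $a_1,\dots,a_{j-1}$. Put
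\[
g_j(a_j)=\log\frac{|B_{j,b_j}|}{\pi_j(a_j)},\qquad
q_j(a_j\mid a_1,\dots,a_{j-1})=\frac13\,2^{-|b_j-\hat b_j|}\,2^{-g_j(a_j)} .
\]
The numbers $2^{-g_j(a)}$ sum to $1$ over the cells in one block, and $\sum_{k\in\mathbb Z}2^{-|k|}=3$. So the values of $q_j$ sum to at most $1$ over $a_j$. Scale them up to sum to $1$, and let $Q_t$ draw $a_1,\dots,a_w$ in turn with these conditional probabilities. Then $Q_t$ is explicit, and
\begin{equation}\label{eq:code}
\log\frac1{Q_t(a_1,\dots,a_w)}\le\sum_j\bigl(\log3+g_j(a_j)+|b_j-\hat b_j|\bigr).
\end{equation}

For $y\in\mathbb R^P$ and a checkpoint $x$, let $\psi_x(y)$ be the sum of $y(u)-y(v)$ over the edges $uv$ of $W_x$, each written with $u<v$. Define
\begin{align*}
\gamma_j(y)&=g_j(0)+\sum_{i=1}^{|C_j|}\bigl(g_j(i)-g_j(i-1)\bigr)\,y(x_{j,i}),\\
\varphi_t(y)&=w\log3+\sum_j\gamma_j(y)+\sum_{x\text{ checkpoint}}\psi_x(y).
\end{align*}

(i) Let $A$ be closed. Then $\gamma_j(\mathbf 1_A)=g_j(a_j)$. For $u<v$, the difference $\mathbf 1_A(u)-\mathbf 1_A(v)$ is non-negative, so it equals its absolute value. The triangle inequality along $W_x$ gives $\psi_x(\mathbf 1_A)\ge|\mathbf 1_A(x)-\mathbf 1_A(z(x))|$. The sum of $\psi_x(\mathbf 1_A)$ over the checkpoints of $C_j$ is therefore at least $|b_j-\hat b_j|$. Now (i) follows from~\eqref{eq:code}.

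(ii) We have $\psi_x(1-t)=\eta(x)$. Since $\gamma_j$ is affine and $\mathbf 1_{A_\theta}$ has mean $1-t$,
\[
\gamma_j(1-t)=\sum_a\pi_j(a)g_j(a)=H(\pi_j)-H(\beta_j).
\]
Applying Lemma~\ref{lem:check} and then Lemma~\ref{lem:delta},
\begin{align*}
\varphi_t(1-t)&\le\sum_j\Bigl(\log3+1+\log(2e)+H(\pi_j)-\int_0^1\log\frac1{\delta_j(\theta)}\,d\theta\Bigr)\\
&\le\Phi(t)+w\log(12e)+(w-1)\log(4e^2).
\end{align*}
This proves (ii), because $48e^3<2^{10}$ and $4e^2>2^4$.

(iii) Each $g_j(a)$ is the logarithm of a rational number and lies in $[0,D]$. There are at most $n$ paths $W_x$, and an element meets at most two edges of each.\qed
\end{proof}

\section{Counting closed subsets and stable matchings}
In this section we find a labelling whose extension keeps many closed subsets. The code $Q_t$ is short only on average, under distributions with mean $1-t$. However, its length has an affine upper bound. Lemma~\ref{lem:gradient} uses this to produce polynomially many labellings whose average code length is small for every closed subset at once. We then prove the main theorem and return to \textsc{spa-s}.

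Let the weights $\lambda$ be positive rationals, and let $\Lambda$ be the least integer with $|\log\lambda(x)|\le\Lambda$ for all $x$. Let $D$ be the least positive integer for which
\[
R=2^D\ge2n^3\Gamma^2,\qquad\text{where }\Gamma=D+2n+\Lambda+1 .
\]
Both $R$ and $\Gamma$ are polynomial in the size of the input. For a labelling $t$ of resolution $R$, consider the affine function $\varphi_t(y)+\sum_xy(x)\log\lambda(x)$. Round each of its $n+1$ coefficients up, by at most $1/(n+1)$, to a rational number of polynomial size. Call the result $h_t$. Its linear coefficients have absolute value at most $\Gamma$. By Lemmas~\ref{lem:lower} and~\ref{lem:upper},
\begin{align}
Q_t(A)&\ge\lambda(A)\,2^{-h_t(\mathbf 1_A)}\quad\text{for every closed subset $A$ of $P$},\label{eq:dom}\\
h_t(1-t)&\le\log Z(P_t)+10w-3.\label{eq:tight}
\end{align}

\begin{lemma}\label{lem:gradient}
In deterministic polynomial time we can find labellings $t_1,\dots,t_T$ of resolution $R$ such that, for every closed subset $A$ of $P$,
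\[
\frac1T\sum_{k=1}^Th_{t_k}(\mathbf 1_A)\ \le\ \frac1T\sum_{k=1}^Th_{t_k}(1-t_k)+2 .
\]
\end{lemma}

\begin{proof}
Let $\mathcal O=\{y\in[0,1]^P:y(u)\ge y(v)\text{ whenever }u<v\}$. This polytope contains $\mathbf 1_A$ for every closed $A$. Fix an order-preserving bijection $\sigma:P\to\{1,\dots,n\}$. For $y\in\mathcal O$, define the \emph{rounding} of $y$ by
\[
t(x)=\frac{\lfloor(R-n-1)(1-y(x))\rfloor+\sigma(x)}R .
\]
This is a labelling, and $|1-t(x)-y(x)|\le(n+1)/R\le2n/R$ for all $x$.

Put $\alpha=1/(n\Gamma^2)$ and $T=n^2\Gamma^2$, and let $t_1$ be the rounding of the zero vector. Given $t_k$, let $y_k=1-t_k$, and let $\nabla_k$ be the vector of linear coefficients of $h_{t_k}$. Let $y'_k$ be the Euclidean projection of $y_k+\alpha\nabla_k$ onto $\mathcal O$, and let $t_{k+1}$ be the rounding of $y'_k$. The projection is a convex quadratic program with rational data, so it can be computed exactly in polynomial time~\cite{KTK80}. Rounding prevents the numbers from growing between steps.

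Let $A$ be closed. Rounding changes each squared coordinate of $y'_k-\mathbf 1_A$ by at most $4n/R$. Projection does not increase the distance to $\mathbf 1_A$. Hence
\begin{align*}
\|y_{k+1}-\mathbf 1_A\|^2&\le\|y_k+\alpha\nabla_k-\mathbf 1_A\|^2+4n^2/R\\
&\le\|y_k-\mathbf 1_A\|^2-2\alpha\bigl(h_{t_k}(\mathbf 1_A)-h_{t_k}(y_k)\bigr)+\alpha^2n\Gamma^2+4n^2/R .
\end{align*}
Summing over $k$ and using $\|y_1-\mathbf 1_A\|^2\le n$, we obtain
\[
\frac1T\sum_k\bigl(h_{t_k}(\mathbf 1_A)-h_{t_k}(y_k)\bigr)\le\frac n{2\alpha T}+\frac{\alpha n\Gamma^2}2+\frac{2n^2}{\alpha R}\le\frac12+\frac12+1,
\]
as required.\qed
\end{proof}

\begin{theorem}\label{thm:main}
Given a finite poset $P$ of width $w$ with positive rational weights $\lambda$, we can compute in deterministic polynomial time a series-parallel extension $P'$ of $P$, together with the number $Z(P')$, such that
\[
2^{-10w}Z(P)\le Z(P')\le Z(P).
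\]
We can also compute an explicit distribution $Q$ on profiles such that $Q(A)\ge2^{-10w}\lambda(A)/Z(P)$ for every closed subset $A$ of $P$.
\end{theorem}

\begin{proof}
The empty poset is trivial. Otherwise take the labellings of Lemma~\ref{lem:gradient}, and compute each $Z(P_{t_k})$ by~\eqref{eq:sp}. Let $P'$ be an extension $P_{t_k}$ with the largest value, and let $Q=\frac1T\sum_kQ_{t_k}$. Then $Q$ is explicit and $Z(P')\le Z(P)$.

Let $A$ be closed in $P$. By Lemma~\ref{lem:gradient} and~\eqref{eq:tight}, the average of $h_{t_k}(\mathbf 1_A)$ over $k$ is at most $\log Z(P')+10w$. By~\eqref{eq:dom} and the inequality of arithmetic and geometric means,
\[
Q(A)\ \ge\ \lambda(A)\,2^{-\frac1T\sum_kh_{t_k}(\mathbf 1_A)}\ \ge\ \frac{\lambda(A)}{2^{10w}Z(P')} .
\]
Since $Z(P')\le Z(P)$, this gives the bound on $Q$. Summing it over all closed subsets of $P$ gives $1\ge Z(P)/(2^{10w}Z(P'))$.\qed
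\end{proof}

\begin{corollary}\label{cor:search}
In the setting of Theorem~\ref{thm:main}, an unknown closed subset $A$ can be identified in deterministic polynomial time with at most $\log(Z(P)/\lambda(A))+12w$ questions of the form ``is $x\in A$?''. With unit weights, the bound is $\log N(P)+12w$.
\end{corollary}

\begin{proof}
We use the following result of Gilbert and Moore~\cite{GM59}. Given a positive rational distribution $\mu$ on $\{0,\dots,k\}$, one can construct in polynomial time a strategy that finds an unknown $a\in\{0,\dots,k\}$ with at most $\log(1/\mu(a))+2$ questions ``is $a\ge i$?''.

Determine the coordinates $a_1,\dots,a_w$ of $A$ in turn. For $a_j$, take as $\mu$ the conditional distribution under $Q$ given $a_1,\dots,a_{j-1}$. The question ``is $a_j\ge i$?'' asks whether $x_{j,i}\in A$. The conditional probabilities multiply to $Q(A)$, so at most $\log(1/Q(A))+2w$ questions are asked.\qed
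\end{proof}

We now state the consequences for stable matchings.

\begin{theorem}\label{thm:spa}
Let $I$ be a \textsc{spa-s} instance with $n_2$ projects and $N$ stable matchings, and let $w\le n_2/2$ be the width of $\Pi(I)$. Each of the following can be done in deterministic polynomial time.
\begin{enumerate}[label=(\roman*)]
\item Construct a series-parallel poset whose closed subsets represent a sublattice $\mathcal M'$ of the stable matchings, and compute $|\mathcal M'|$. The sublattice contains $M_S$ and $M_L$, and satisfies
\[
32^{-n_2}N\le2^{-10w}N\le|\mathcal M'|\le N .
\]
\item Approximate $\log N$ within a factor $11$.
\item Identify an unknown stable matching $M$ with at most $\log N+12w$ questions ``does student $s$ prefer project $p$ to $M(s)$?''.
\end{enumerate}
Given positive rational weights $\omega$ on the acceptable pairs, (i) also holds with each matching $M$ counted with weight $\omega(M)$.
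\end{theorem}

\begin{proof}
Construct $\Pi(I)$ by Lemma~\ref{lem:spa}, and apply Theorem~\ref{thm:main} with unit weights. The closed subsets of the extension include the empty set and the whole poset, and they are preserved by unions and intersections. With Theorem~\ref{thm:AO} and Lemma~\ref{lem:spa}(ii), this proves (i). The weighted version follows in the same way from Lemma~\ref{lem:spa}(iv).

For (ii), let $L=\max\{w,\log|\mathcal M'|\}$. Since $N\ge2^w$, we have $L\le\log N\le\log|\mathcal M'|+10w\le11L$. Part (iii) follows from Corollary~\ref{cor:search} and Lemma~\ref{lem:spa}(iii).\qed
\end{proof}

Finally, we show that the dependence on $w$ has the right form. We argue with posets, since any poset can be turned in polynomial time into an \textsc{sm} instance that has it as its rotation poset~\cite{IL86}.

\begin{proposition}\label{prop:limits}
\begin{enumerate}[label=(\roman*)]
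\item For every even $w$ there is a poset $P$ of width $w$ such that every series-parallel extension $P'$ has $N(P')\le(7/8)^{w/2}N(P)$.
\item For every $w\ge1$ there is a poset $P$ of width $w$ on which every strategy needs more than $\log N(P)+w-1$ membership questions in the worst case.
\item Suppose that, for some fixed $\varepsilon\in(0,1)$, a deterministic polynomial-time algorithm approximates $N(P)$ within a factor $2^{w^{1-\varepsilon}}$ for all posets. Then \#BIS has a fully polynomial randomised approximation scheme.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Take the parallel composition of $w/2$ copies of $P_0$, which has $8^{w/2}$ closed subsets. Induced subposets of series-parallel posets are series-parallel, so $P'$ adds a relation $u<v$ inside each copy. This excludes the closed subset of that copy generated by $v$. Hence $N(P')\le7^{w/2}$.

(ii) Take the series composition of two antichains of size $w$, for which $N(P)=2^{w+1}-1$. Let $A$ be the lower antichain. Changing the membership of any one element gives another closed subset, so all $2w$ elements must be queried.

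(iii) The parallel composition of $k$ copies of $P$ has width $kw$ and $N(P)^k$ closed subsets. Let $0<\xi<1$ and $k=\lceil(w/\xi)^{1/\varepsilon}\rceil$. The $k$th root of the estimate for this poset is within a factor $2^{wk^{-\varepsilon}}\le2^\xi\le1+\xi$ of $N(P)$. This is a fully polynomial approximation scheme for counting closed subsets, and \#BIS has an approximation-preserving reduction to that problem~\cite{DGGJ04}.\qed
\end{proof}

\section{Conclusion}
We proved that every poset of width $w$ has an efficiently computable series-parallel extension that keeps a $2^{-O(w)}$ fraction of its closed subsets. For \textsc{spa-s}, the meta-rotation poset therefore yields a deterministic polynomial-time estimate of the number of stable matchings, with an error bounded in terms of the number of projects alone. The matching model enters only through Theorem~\ref{thm:AO} and Lemma~\ref{lem:spa}. The bounds in terms of $w$ thus hold for any finite distributive lattice whose representing poset can be constructed in polynomial time.

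We have not optimised the base $2^{10}$. It remains open whether a factor $(1+\varepsilon)^w$ can be reached in polynomial time for every fixed $\varepsilon>0$. By Proposition~\ref{prop:limits}(i), this cannot be done by counting the closed subsets of one series-parallel extension. It would also be useful to replace the gradient method of Lemma~\ref{lem:gradient} by a faster combinatorial algorithm that works directly on the preference lists.

\end{document}
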